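# Panel Data Quantile Regression with Grouped Fixed Effects When There Are No Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Volgushev (2019) group the fixed effects of a panel quantile regression through a convex clustering penalty with inverse-square adaptive weights. This paper asks what their estimator returns when the effects are continuously distributed. It still returns groups. For $n$ individuals, $T$ periods and a wide range of penalty levels $\lambda$, the number of groups has exact order $\{T\log n/(n\lambda)\}^{1/2}$. The fitted effects have the same order of accuracy as the best k-means approximation of the true effects with that many groups. The recommended information criterion selects on the order of $T^{1/4}$ groups. The exponent two in the weights is critical: it permits a consistent fit with polylogarithmically many groups, and no smaller positive exponent does.

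## 1. Introduction

Grouped fixed effects have become a standard way to summarize heterogeneity in panel data. Their theory usually posits a few well separated types, although in applications the types are often only an approximation. To interpret a reported grouping, one needs to know what the method would have reported if there had been nothing to find.

For k-means this is understood. Bonhomme, Lamadon and Manresa (2022) show that $K$ groups approximate a continuously distributed scalar effect with mean squared error $O_P(K^{-2}+T^{-1})$. The number of groups is an input there, and the algorithm minimizes an approximation error directly.

The convex clustering penalty of Hocking et al. (2011) has neither feature. Gu and Volgushev (2019), henceforth GV, add it to the quantile regression objective of Koenker (2004). In the spirit of Zou (2006), they weight each pair by the inverse squared distance between preliminary estimates. They prove that separated groups are recovered when $T^{-1/4}(\log n)^{7/4}\ll n\lambda\ll T^{1/2}$, and they leave the case without exact groups open.

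Other work on convex clustering does not settle that case. Sun, Toh and Yuan (2021) and Rosen and Xu (2026) allow general weights but study the recovery of true clusters. Radchenko and Mukherjee (2017) describe the large-sample behaviour for a continuous distribution under equal weights. Dunlap and Mourrat (2022) use exponential weights with a shrinking bandwidth, and show that a large penalty sends each connected component of the support to its centroid. Closest to our setting, Chiquet, Gutierrez and Rigaill (2017) prove that distance-decreasing weights preserve the order of the data under squared loss, and they report more balanced clusters. To our knowledge, neither the number of clusters nor their quality as a discretization has been determined for adaptive weights.

We determine the order of both for the GV estimator, with unknown slopes and the non-smooth quantile loss. The estimator turns out to be an order-optimal quantizer, although nothing in its objective asks for this.

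The reason is specific to the inverse square. The penalty for placing a group boundary at a given location collects equal contributions from all dyadic distances down to $1/n$. This is the logarithmic divergence familiar from Bourgain, Brezis and Mironescu (2001). Boundaries therefore settle where the sample happens to be abnormally thin over a distance of order $(\log n)/n$. In normalized units, the costs of the best such locations differ by about $1/\log n$, and the balance between this difference and the curvature of the loss sets the width of a group. A similar balance between a parabola and extreme values appears in the work of Kida (1979) on Burgers turbulence.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Methodology

Consider the model
$$Y_{it}=\alpha_{0i}+X_{it}^\top\beta_0+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,$$
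at a fixed quantile level $\tau$, with check function $\rho_\tau$. Let $(\check\beta,\check\alpha)$ be the unpenalized fixed effects quantile regression estimator, taking the lexicographically smallest solution if there are several. The GV estimator $(\hat\alpha,\hat\beta)$ is any minimizer of
$$\Theta(\alpha,\beta)=\sum_{i,t}\rho_\tau(Y_{it}-X_{it}^\top\beta-\alpha_i)+\lambda\sum_{i\ne j}\frac{|\alpha_i-\alpha_j|}{|\check\alpha_i-\check\alpha_j|^2}.\tag{1}$$
Individuals with equal $\hat\alpha_i$ form a group, and $\hat K$ is the number of groups.

To choose $\lambda$, GV solve (1) on a grid and refit an unpenalized quantile regression with one intercept per group. They then minimize
$$IC=\text{refitted check loss}+\hat C\,\hat K\,p_{n,T}.$$
Here $\hat C$ is a scale estimate, and the recommended penalty is $p_{n,T}=nT^{1/4}/10$. We write $\hat K^{IC}$ for the selected number of groups, $\hat\alpha_i^{IC}$ for the refitted effect of individual $i$, and $\hat\beta^{IC}$ for the refitted slope.

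We measure accuracy by $\mathrm{MSE}(\alpha)=n^{-1}\sum_i(\alpha_i-\alpha_{0i})^2$. The benchmark $\mathrm{Opt}(K)$ is the minimum of $\mathrm{MSE}(\alpha)$ over vectors with at most $K$ distinct values. It is the error of k-means applied to the unobserved true effects.

## 3. Theoretical analysis

Let $Z_{it}=(1,X_{it}^\top)^\top$ and $\ell=\log n$. Limits are taken as $n\to\infty$, and $U\asymp_PV$ means that $U/V$ and $V/U$ are both $O_P(1)$. All bounds in the following assumptions are uniform in $i$ and $n$.

- **(A1)** The pairs $(X_{it},\varepsilon_{it})$ are i.i.d. over $t$ and independent over $i$. The $Z_{it}$ are bounded, and the eigenvalues of $\mathbb E[Z_{it}Z_{it}^\top]$ are bounded away from zero.
- **(A2)** Given $X_{it}$, the error $\varepsilon_{it}$ has $\tau$-quantile zero. Its conditional density is bounded, Lipschitz, and bounded away from zero at the origin, uniformly in $X_{it}$. Its marginal distribution function $F$ does not depend on $i$.
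- **(D)** The $\alpha_{0i}$ are independent of each other and of all covariates and errors. Each has a density $g_i$ supported on $[0,1]$, which is Lipschitz and bounded away from zero on that interval.

Apart from the common marginal $F$, (A1) and (A2) correspond to the regularity conditions of GV. Assumption (D) replaces their group structure. Both $g_i$ and the law of $X_{it}$ may vary with $i$, so effects and covariates may be correlated in the cross section.

### 3.1. Analysis of the penalized estimator

The width of a typical group will turn out to be
$$h=\Big(\frac{n\lambda}{T\log n}\Big)^{1/2}.$$
We impose the following condition on it.

- **(H)** For some fixed $\delta\in(0,1)$, we have $\max\{n^{-1+\delta},\ell^2T^{-1/2}\}\le h\le\ell^{-6}$.

**Theorem 3.1.** *Under (A1), (A2), (D) and (H), with probability tending to one $\check\alpha_i<\check\alpha_j$ implies $\hat\alpha_i\le\hat\alpha_j$ for all $i,j$. Moreover,*
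$$\hat K\asymp_P\Big(\frac{T\log n}{n\lambda}\Big)^{1/2},\qquad \mathrm{MSE}(\hat\alpha)\asymp_P\mathrm{Opt}(\hat K)\asymp_Ph^2,\qquad\|\hat\beta-\beta_0\|=O_P(h).$$

Condition (H) overlaps with the range in which GV prove exact recovery. For instance, take $T=n$ and $n\lambda=T^{1/3}$. This penalty finds the true groups if there are a few separated ones. Under (D) it finds on the order of $n^{1/3}\sqrt{\log n}$ groups. Thus a small value of $\hat K/n$ is not by itself evidence of discrete heterogeneity.

### 3.2. Analysis of the information criterion

**Theorem 3.2.** *Assume (A1), (A2), (D) and $\hat C\asymp_P1$, and put $h_*=\{p_{n,T}/(nT)\}^{1/3}$. Suppose that the grid contains a non-random $\lambda$ for which $h\asymp h_*$ and (H) holds. Then*
$$\hat K^{IC}\asymp_P\Big(\frac{nT}{p_{n,T}}\Big)^{1/3},\qquad\frac1n\sum_i\{(\hat\alpha_i^{IC}-\alpha_{0i})^2\wedge1\}+\|\hat\beta^{IC}-\beta_0\|^2=O_P(h_*^2).$$

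No condition is placed on the other grid points. For the recommended penalty, $\hat K^{IC}\asymp_PT^{1/4}$ whenever $\ell^{24}\ll T\le n^{b}$ for some $b<4$ and the grid contains a value with $n\lambda\asymp\sqrt T\log n$. The order of the selected number of groups is then determined by the length of the panel alone.

### 3.3. The role of the exponent

Suppose that $T$ grows like a power of $n$. Theorem 3.1 with $h=\ell^{-6}$ then gives a consistent fit with $O_P(\log^6n)$ groups. A smaller exponent cannot achieve this, even in the simplest design.

**Theorem 3.3.** *Assume (A1), (A2) and (D), with no covariates, $g_i\equiv1$ and $T\ge\ell^3$. Replace the exponent $2$ in (1) by $\zeta\in(0,2)$. There is a constant $c>0$ such that, with probability tending to one, every minimizer for every $\lambda\ge0$ satisfies*
$$\hat K\ge c\,(n\wedge T)^{(2-\zeta)/12}\qquad\text{or}\qquad\mathrm{MSE}(\hat\alpha)\ge c.$$

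**Remark 3.4.** The theorems give orders of magnitude and not constants, so they make no numerical prediction for small panels. The bounds on the slope estimators are by-products and are not claimed to be sharp.

## 4. Conclusions and future extensions

Under continuous heterogeneity, the GV estimator discretizes the effects at the k-means rate, and the order of the number of groups is an explicit function of the tuning parameter. This supports its use for dimension reduction. It also calls for caution in reading its groups as types.

Several questions remain. We have not shown that $h\hat K$ converges. Exponents above two and effects with unbounded support are not covered. Finally, inference on the refitted slope would require an expansion like that of Bonhomme, Lamadon and Manresa (2022).

## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put $\gamma_{0i}=(\alpha_{0i},\beta_0^\top)^\top$ and
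$$L_i(\gamma)=\frac1T\sum_t\rho_\tau(Y_{it}-Z_{it}^\top\gamma),\qquad\kappa=\frac{n\lambda}T=h^2\ell,\qquad\omega=C_0\Big(\sqrt{\ell/T}+\ell/n\Big),$$
where $C_0$ is a large constant. Under (H), $\omega=o(h/\ell)$. The function $\Phi=F-\tau$ is nondecreasing and Lipschitz, with $\Phi(0)=0$ and $|\Phi(y)|\ge c(|y|\wedge1)$.

### 5.1. Proof of Theorem 3.1

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 5.1.** *Let $\ell=o(T)$. There is an event determined by the covariates and errors, with probability tending to one, on which the following hold. The differences $e_i=\check\alpha_i-\alpha_{0i}$ do not depend on $(\alpha_{01},\dots,\alpha_{0n})$, and $|e_i|\le\omega$. Further, for all $i$, all $\gamma=(a,b^\top)^\top$ and all $\psi\in\partial L_i(\gamma)$:*

*(a) $\|\psi\|\le C(\|\gamma-\gamma_{0i}\|+\omega)$, and the first coordinate of $\psi$ is within $C(\|b-\beta_0\|+\omega)$ of $\Phi(a-\check\alpha_i)$;*

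*(b) if $\|\gamma'-\gamma_{0i}\|\le c$, $\psi'\in\partial L_i(\gamma')$ and $d=\|\gamma-\gamma'\|$, then $(\psi-\psi')^\top(\gamma-\gamma')\ge d\{c(d\wedge1)-C\omega\}$.*

From now on we condition on covariates and errors in this event. The time index is no longer needed, and $t$ will denote a location.

The $\check\alpha_i$ are now independent with densities $g_i(\cdot-e_i)$, whose average we call $\bar g$. On the *bulk* $[\omega,1-\omega]$ these densities are Lipschitz and bounded below. Let $x_1<\dots<x_n$ be the ordered $\check\alpha_i$, and index individuals by rank. Let $N(I)$ count the $x_i$ in $I$. By Bernstein's inequality and a union bound, the event
$$\mathcal R:\qquad\Big|N(I)-n\int_I\bar g\Big|\le C\big(\sqrt{n|I|\ell}+\ell\big)\quad\text{for all intervals }I$$
has probability at least $1-n^{-4}$. On $\mathcal R$ we have:

- $N(I)\le C(n|I|+\ell)$ for every interval $I$;
- $N(I)\ge cn|I|$ for bulk intervals of length at least $C\ell/n$;
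- $x_{i+d}-x_i\le C(d+\ell)/n$ for points in the bulk.

We take $C_0$ so large that bulk intervals of length $\omega/2$ contain more than $\max(cn\omega,2\ell)$ points.

Define
$$w_{ij}=n^{-2}|x_i-x_j|^{-2},\qquad W(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad H(s)=\{i:x_i>s\}.$$
Abbreviate $W(s)=W(H(s))$ and $W_k=W(\{k+1,\dots,n\})$. Then
$$W(s)=\int_0^\infty2r^{-3}Q_r(s)\,dr,\qquad Q_r(s)=n^{-2}\#\{(i,j):x_i\le s<x_j\le x_i+r\}.\tag{2}$$

Fix a slope $b$, let $\alpha$ minimize $\Theta(\cdot,b)$, and put $S_a=\{i:\alpha_i>a\}$. Let $\xi_i$ be the right derivative of $L_i(\cdot,b)$ at $a$. For $v\in[0,1]^n$ set
$$\mathcal E_a(v)=\frac1n\sum_i\xi_iv_i+2\kappa\sum_{i<j}w_{ij}|v_i-v_j|,$$
and identify sets with their indicator vectors. The first part of the next lemma is standard (see Chambolle and Darbon, 2009). The second is a quantitative counterpart of the order preservation in Chiquet, Gutierrez and Rigaill (2017).

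**Lemma 5.2.** *The following hold for any positive exponent in the weights.*

*(a) The set $S_a$ minimizes $\mathcal E_a$ over $[0,1]^n$.*

*(b) Let $v$ be the indicator of a set $S$, and let $u$ be its nondecreasing least squares fit. Call the maximal sets on which $u$ is constant blocks. Then $\sum_i\Phi(a-x_i)(v_i-u_i)\ge0$, and*
$$W(S)\ge\sum_{i<j}w_{ij}|u_i-u_j|+\sum_{\text{blocks }B}\ \sum_{i\in B\cap S,\,j\in B\setminus S}w_{ij}.$$

In what follows $A$ is a fixed number, and constants may depend on it. If $\|b-\beta_0\|\le Ah$, Lemma 5.1 gives
$$|\xi_i-\Phi(a-x_i)|\le Ch\quad\text{for all }i\text{ and }a.\tag{3}$$

**Lemma 5.3.** *Assume (H), $\mathcal R$ and $\|b-\beta_0\|\le Ah$. For every $a$ we have $S_a=H(s_a)$ for some $s_a$ with $|s_a-a|\le Ch\ell^{3/2}$. We may take $s_a=a$ if $a\notin[-Ch,1+Ch]$. If $S_a$ is neither empty nor full, we may take $s_a=x_k\in[3\omega,1-3\omega]$ for some $k$.*

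Call $t$ *interior* if $2\ell^3h\le t\le1-2\ell^3h$, and put $\mu(t,r)=\min_{|s-t|\le r}W(s)$.

**Lemma 5.4.** *Under (H), for interior $t$, $1\le R\le\ell^2$ and $y\ge0$,*
$$P\big(\mu(t,h)-\mu(t,Rh)\ge y/\ell\big)\le CR\exp\{-c(y\wedge\sqrt\ell)\}.$$

**Proof of Theorem 3.1.** In Steps 1–3 we work on $\mathcal R$ and consider any $b$ with $\|b-\beta_0\|\le Ah$. The bounds obtained depend only on the points $x_i$, so they hold simultaneously for all such $b$ and all minimizers $\alpha$.

**Step 1: a displaced boundary must be unusually cheap.** Given $a\in[-Ch,1+Ch]$, let $t$ be a nearest point of $h\mathbb Z$. Let $R_0$ be a large fixed power of two, and let $R\ge R_0$ be the smallest power of two with $|s_a-t|\le Rh$. By Lemma 5.3, $R\le C\ell^{3/2}$.

Suppose that $t$ is interior and $R>R_0$, so that $|s_a-t|>Rh/2$. For $|s-t|\le2h$, Lemma 5.2(a) and (3) give
$$2h^2\ell\{W(s)-W(s_a)\}\ge\frac1n\sum_{i\in H(s)\triangle H(s_a)}(c|a-x_i|-Ch)\ge cR^2h^2.$$
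Hence, for a constant $c_0>0$,
$$\mu(t,2h)-W(s_a)\ge c_0R^2/\ell.\tag{4}$$
In particular the event $G(t,R)=\{\mu(t,h)-\mu(t,Rh)\ge c_0R^2/\ell\}$ occurs. If $R=R_0$ or $t$ is not interior, let $G(t,R)$ be the sure event.

For each of the $O(1/h)$ interior grid points, Lemma 5.4 gives $\sum_RR^2P(G(t,R))\le C$. For each of the $O(\ell^3)$ other grid points the sum is $O(\ell^3)$. Since $\ell^6\le1/h$,
$$\sum_{t,R}R^2P(G(t,R))\le C/h.\tag{5}$$

**Step 2: the approximation error.** Individual $i$ belongs to $S_a\triangle H(a)$ exactly when $a$ lies between $x_i$ and $\alpha_i$. Therefore
$$\frac1n\sum_i(\alpha_i-x_i)^2=\frac2n\int\sum_{i\in S_a\triangle H(a)}|a-x_i|\,da\le Ch^3\sum_{t,R}R^2\mathbf 1_{G(t,R)}.$$
By (5) the right side is $O_P(h^2)$. Since $|e_i|\le\omega$, it follows that $\mathrm{MSE}(\alpha)=O_P(h^2)$.

**Step 3: counting the boundaries.** We use a local modification argument of the kind familiar from percolation theory.

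The number of distinct values of $\alpha$ is one plus the number of $k\in\{1,\dots,n-1\}$ such that $S_a=H(x_k)$ for some $a$. Take such a $k$, with $t$ and $R$ as in Step 1. Then
$$x_k\in[3\omega,1-3\omega],\qquad|x_k-t|\le Rh.\tag{6}$$
For $|i-k|\le nh$ we have $|\xi_i|\le CRh$. Lemma 5.2(a) thus yields
$$W_{k'}-W_k\ge-C_1\frac R\ell\,\frac{|k'-k|}{nh}\qquad\text{for }|k'-k|\le nh.\tag{7}$$
Let $\mathcal V(t,R)$ be the set of all $k$ that satisfy (6) and (7). If $t$ is interior and $R>R_0$, require also (4) with $W_k$ in place of $W(s_a)$. By (5), the number of values is $O_P(1/h)$ once we show that
$$\sum_kP\big(k\in\mathcal V(t,R),\ \mathcal R\big)\le CR^2P(G(t,R)).\tag{8}$$

Let $\Omega_k$ be the set of vectors $\check\alpha$ in the $k$th event on the left. Define a map $\Psi_k$ on $\Omega_k$ that widens the gap after $x_k$. It moves the points in $(x_k,x_k+\omega]$ by the increasing affine map onto $(x_k+1/n,x_k+\omega]$, and it fixes all other points.

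The map $\Psi_k$ preserves ranks and is injective. It moves at most $Cn\omega$ points, so it is piecewise affine with Jacobian at least $(1-1/(n\omega))^{Cn\omega}\ge c$. Each moved point travels at most $1/n$ within the bulk, where the log densities are Lipschitz. The joint density therefore changes by a bounded factor, and
$$P(\Omega_k)\le CP(\Psi_k\Omega_k).\tag{9}$$

Under $\Psi_k$, no weight $w_{ij}$ with $i\le k<j$ increases and no other weight decreases. In $W_{k'}-W_k$, weights of the first kind have coefficient $0$ or $-1$, and the others have coefficient $0$ or $1$. So no difference $W_{k'}-W_k$ decreases.

There is also a definite gain. Consider pairs with $k-\ell<i\le k<j\le k+\ell$. Their distances are at most $C\ell/n$ and grow by at least $1/(2n)$, so each weight falls by at least $c\ell^{-3}$. At least $c\ell\min(|k'-k|,\ell)$ of these pairs have coefficient $-1$. Thus $W_{k'}-W_k$ rises by at least
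$$c\,\ell^{-2}\min(|k'-k|,\ell).$$
Put $d_0=\epsilon nh/R$, which exceeds $\ell$. For $0<|k'-k|\le d_0$, the rise is at least $c|k'-k|/(\ell d_0)$. If the constant $\epsilon$ is small, this exceeds the deficit in (7).

In the new configuration, then, $k$ is the strict minimizer of $k'\mapsto W_{k'}$ over $|k'-k|\le d_0$. Two indices with this property differ by more than $d_0$, and at most $CnRh$ points lie within $Rh$ of $t$. Hence a configuration belongs to $\Psi_k\Omega_k$ for at most $CR^2$ values of $k$.

Finally, whenever (4) was required, it survives with $\mu(t,h)$ in place of $\mu(t,2h)$. This is because no difference $W_{k'}-W_k$ has decreased and no point has moved by more than $1/n$. So $\Psi_k\Omega_k\subset G(t,R)$. Summing (9) over $k$ proves (8).

**Step 4: the slope and the lower bounds.** Let $\alpha^\circ$ minimize $\Theta(\cdot,\beta_0)$. Put $\gamma_i^\circ=(\alpha_i^\circ,\beta_0^\top)^\top$ and $\hat\gamma_i=(\hat\alpha_i,\hat\beta^\top)^\top$. Choose $\psi_i^\circ\in\partial L_i(\gamma_i^\circ)$ and $\hat\psi_i\in\partial L_i(\hat\gamma_i)$ satisfying the respective first-order conditions.

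The slope components of the $\hat\psi_i$ sum to zero, and the subdifferential of the penalty is monotone. Therefore
$$\frac1n\sum_i(\hat\psi_i-\psi_i^\circ)^\top(\hat\gamma_i-\gamma_i^\circ)\le\|\hat\beta-\beta_0\|\,\frac1n\sum_i\|\psi_i^\circ\|=\|\hat\beta-\beta_0\|\,O_P(h),$$
where the last step uses Lemma 5.1(a) and Step 2. Lemma 5.3 gives $\max_i|\alpha_i^\circ-x_i|\le Ch\ell^{3/2}=o(1)$, so Lemma 5.1(b) applies to each term on the left. Since $\|\hat\gamma_i-\gamma_i^\circ\|\ge\|\hat\beta-\beta_0\|$, we obtain $\|\hat\beta-\beta_0\|=O_P(h)$.

Taking $A$ large, we may now apply Lemma 5.3 and Steps 2–3 with $b=\hat\beta$. They give order preservation, $\mathrm{MSE}(\hat\alpha)=O_P(h^2)$ and $\hat K=O_P(1/h)$.

With probability tending to one, every interval $I$ contains at most $C(n|I|+\ell)$ true effects. Given any $K\le cn/\ell$ numbers, at least half of the effects are then at distance at least $c/K$ from all of them. So every vector $\alpha$ with at most $K$ values satisfies
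$$\frac1n\sum_i\{(\alpha_i-\alpha_{0i})^2\wedge1\}\ge cK^{-2}.\tag{10}$$
Hence $c\hat K^{-2}\le\mathrm{Opt}(\hat K)\le\mathrm{MSE}(\hat\alpha)$ with probability tending to one. Combined with the two upper bounds, this proves the theorem. $\square$

**Proof of Lemma 5.1.** Adding constants to the $\alpha_{0i}$ translates the solution set of the unpenalized problem, and with it the lexicographic minimum. So the $e_i$ do not depend on the effects.

Let $U_i(\theta)=\mathbb E[Z_{it}(\mathbf 1\{\varepsilon_{it}\le Z_{it}^\top\theta\}-\tau)]$. The coordinates of the integrands form bounded VC classes, as do the indicators $\mathbf 1\{\varepsilon_{it}=Z_{it}^\top\theta\}$. For such classes the supremum of the empirical process has a tail bounded by $Ce^{-cy^2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.9). By a union bound, with probability tending to one,
$$\|\psi-U_i(\gamma-\gamma_{0i})\|\le C\sqrt{\ell/T}\quad\text{for all }i,\ \gamma\text{ and }\psi\in\partial L_i(\gamma).$$
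The map $U_i$ is Lipschitz, vanishes at zero, and is the gradient of a convex function. Its Jacobian is uniformly positive definite on a fixed neighbourhood of zero. This gives (b) and the first part of (a), with $\sqrt{\ell/T}$ in place of $\omega$.

Let $d_i$ be the distance from $(\check\alpha_i,\check\beta)$ to $\gamma_{0i}$. The first-order conditions of the unpenalized problem imply
$$\sum_id_i\big\{c(d_i\wedge1)-C\sqrt{\ell/T}\big\}\le0.$$
As $d_i\ge\|\check\beta-\beta_0\|$, we get $\|\check\beta-\beta_0\|\le C\sqrt{\ell/T}$. The first coordinate of $U_i(\gamma-\gamma_{0i})$ is $\Phi(a-\alpha_{0i})+O(\|b-\beta_0\|)$. The first-order condition for $\check\alpha_i$ now gives $|e_i|\le C\sqrt{\ell/T}\le\omega$, and the rest of (a) follows. $\square$

**Proof of Lemma 5.2.** (a) There are $\psi_i\in\partial_aL_i(\alpha_i,b)$ and $z_{ij}=-z_{ji}\in[-1,1]$, with $z_{ij}=1$ if $\alpha_i>\alpha_j$, such that
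$$\psi_i/n+2\kappa\sum_{j\ne i}w_{ij}z_{ij}=0.\tag{11}$$
Summing over $i\in S$ gives $\mathcal E_a(S)\ge n^{-1}\sum_{i\in S}(\xi_i-\psi_i)$, with equality for $S=S_a$. By convexity, $\xi_i\le\psi_i$ on $S_a$ and $\xi_i\ge\psi_i$ elsewhere. So $S_a$ is optimal among sets. The identity
$$\mathcal E_a(v)=\int_0^1\mathcal E_a(\{i:v_i>y\})\,dy\tag{12}$$
extends this to $[0,1]^n$.

(b) On a block $B$, the value of $u$ is the mean of $v$, and the mean of $v$ over any initial segment of $B$ is at least this value. Summation by parts gives $\sum_{i\in B}\phi_i(v_i-u_i)\ge0$ whenever $\phi$ is nonincreasing on $B$. Taking $\phi_i=\Phi(a-x_i)$ proves the first claim.

For pairs $i<j$ in different blocks, use $|v_i-v_j|\ge v_j-v_i$. The weighted sum of the right sides equals $\sum_i\phi_iv_i$, where for $i\in B$
$$\phi_i=\sum_{j<\min B}w_{ij}-\sum_{j>\max B}w_{ij}.$$
This sequence is nonincreasing on each block. Hence $\sum_i\phi_iv_i\ge\sum_i\phi_iu_i=\sum_{i<j}w_{ij}|u_i-u_j|$. Adding the pairs within blocks finishes the proof. $\square$

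**Proof of Lemma 5.3.** If $a\notin[-Ch,1+Ch]$, all $\xi_i$ have the same strict sign by (3), and $S_a=H(a)$. So let $a\in[-Ch,1+Ch]$. Write $S=S_a$, and take $v$ and $u$ as in Lemma 5.2(b).

*A rough bound.* There are at most $Cnh$ points within $h$ of $a$. Some $s$ in this range is therefore at distance at least $c/n$ from every point. Since $Q_r(s)\le C(r+\ell/n)^2\wedge1$, formula (2) gives $W(s)\le C\ell^2$. Comparing $S$ with $H(s)$ yields
$$\frac1n\sum_{i\in S\triangle H(s)}\{c(|a-x_i|\wedge1)-Ch\}\le Ch^2\ell^3.$$
Among any $m\ge nh$ points, half are at distance at least $cm/n$ from $a$. It follows that
$$|S\triangle H(a)|\le Cnh\ell^{3/2}.\tag{13}$$

*Monotonicity in the bulk.* For a block $B$ put $m_B=\min(|B\cap S|,|B\setminus S|)$, and let $u_B$ be the value of $u$ on $B$. Then $\sum_{i\in B}|v_i-u_i|\le2m_B$. The property of initial segments also gives
$$|S\triangle H(a)|\ge u_B|B\setminus H(a)|+(1-u_B)|B\cap H(a)|\ge m_B.$$

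Let $B^\circ$ be the part of $B$ in the bulk, and define $m_B^\circ$ accordingly. Call a pair *mixed* if exactly one of its members is in $S$, and let $W_B^\circ$ be the total weight of the mixed pairs in $B^\circ$. At most $Cn\omega$ points lie outside the bulk. Thus $\mathcal E_a(v)\le\mathcal E_a(u)$, Lemma 5.2(b) and (3) imply
$$\sum_B\big(2h^2\ell\,W_B^\circ-Ch\,m_B^\circ/n\big)\le Ch\omega=o(h^2/\ell).\tag{14}$$
We claim that each summand with $m_B^\circ\ge1$ is at least $ch^2/\ell$.

If $1\le m_B^\circ\le n^{\delta/2}$, some adjacent pair is mixed, so $W_B^\circ\ge c\ell^{-2}$. The claim follows because $hm_B^\circ/n\le h^2n^{-\delta/2}$.

If $m_B^\circ>n^{\delta/2}$, take an integer $d\in[\ell,m_B^\circ]$ and split $B^\circ$ into consecutive runs of between $d$ and $2d$ individuals. Label each run by a majority value of $v$. If two adjacent runs have different labels, they supply $d^2/4$ mixed pairs. Otherwise at least $d$ individuals disagree with the common label, and each forms $d/2$ mixed pairs within its own run. In both cases there are at least $d^2/4$ mixed pairs within distance $Cd/n$. Integrating over distances as in (2) gives
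$$W_B^\circ\ge c\log\{m_B^\circ/(C\ell)\}\ge c\ell.$$
By (13) the summand is at least $ch^2\ell^2-Ch^2\ell^{3/2}$, which proves the claim.

So (14) forces $m_B^\circ=0$ for every block. Also, $v$ cannot decrease from the last element of one block to the first element of the next. Hence $v$ is nondecreasing on the bulk.

*The edges.* Let $\mathcal L=\{i:x_i\le D\omega\}$ for a large constant $D\ge4$. We show that $v$ is constant on $\mathcal L$.

Suppose first that $S$ contains every bulk individual outside $\mathcal L$. Then $a\le Ch\ell^{3/2}$ by (13). Add to $S$ the $m$ members of $\mathcal L\setminus S$. The linear part of $\mathcal E_a$ rises by at most $Cmh\ell^{3/2}/n$. The pairs joining these members to $(D\omega,2D\omega]$ leave the cut, and they weigh at least $cm/(nD\omega)$. Only pairs reaching beyond $1-\omega$ can enter it, and they weigh at most $Cm/n$. Since $h^2\ell/\omega\gg h\ell^{3/2}$, optimality forces $m=0$.

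Otherwise, monotonicity in the bulk shows that all $m$ members of $\mathcal L\cap S$ lie below $\omega$. Remove them from $S$. As $a\ge-Ch$, the linear part rises by at most $Cmh/n$. Pairs joining them to $[\omega,2\omega]$ leave the cut, with weight at least $cm/(n\omega)$. Pairs entering it reach beyond $D\omega$ and weigh at most $Cm/(nD\omega)$. For $D$ large, optimality again forces $m=0$.

The right edge is treated in the same way. Thus $v$ is nondecreasing, and a nontrivial $S$ equals $H(x_k)$ with $x_k\in[3\omega,1-3\omega]$. If $S$ is full take $s_a=a\wedge(-2\omega)$, and if it is empty take $s_a=a\vee(1+2\omega)$. In all cases (13) gives the bound on $|s_a-a|$. $\square$

**Proof of Lemma 5.4.** Put $\Lambda=\ell^3$ and $J=[t-2\ell^2h,t+2\ell^2h]$. Split the integral (2) at $r=\Lambda/n$ into a near part and a far part.

*The far part is almost constant on $J$.* Let
$$\bar Q_r(s)=\iint_{x\le s<x'\le x+r}\bar g(x)\bar g(x')\,dx\,dx'.$$
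Replacing the empirical measure by $\bar g$ one variable at a time shows that, on $\mathcal R$, $|Q_r-\bar Q_r|\le Cr^{3/2}\sqrt{\ell/n}$ for $r\ge\ell/n$. The resulting error in the far part is at most $C\sqrt{\ell/\Lambda}=C/\ell$. Next,
$$\partial_s\bar Q_r(s)=\bar g(s)\Big(\int_s^{s+r}\bar g-\int_{s-r}^s\bar g\Big).$$
For $s\in J$ this is $O(r^2)$ if $r\le\ell^3h$, and $O(r)$ otherwise. So on $\mathcal R$ the far part varies over $J$ by at most
$$C|J|\{\ell+(\ell^3h)^{-1}\}+C/\ell\le C/\ell.$$

*Comparison with Poisson processes.* Multiply all locations by $n$. The near part becomes
$$V(s)=\int_0^\Lambda2r^{-3}\,\#\{(x,x'):x\le s<x'\le x+r\}\,dr,$$
which can only increase when points are added. Let $\theta=\bar g(t)$. With probability at least $1-1/n$, the sample on $nJ$ can be sandwiched between Poisson processes $\Pi_-$ and $\Pi_+$ of intensities $\theta(1-1/\Lambda)$ and $\theta(1+1/\Lambda)$.

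To see this, note that each individual density is constant on $J$ up to a factor $1\pm C\ell^{-4}$. Rejection sampling therefore places the sample between two samples that are i.i.d. uniform given their sizes. By Bernstein's inequality both sizes are $n|J|\theta\{1+o(1/\Lambda)\}$ with the required probability. Deleting points from the smaller sample and adding uniform points to the larger one, to reach independent Poisson totals, produces $\Pi_\pm$.

For a Poisson process of intensity $\theta$, define
$$\pi(z)=P\Big(\min_{0\le s\le\Lambda}V(s)\le z\Big),$$
and define $\pi_\pm$ likewise for $\Pi_\pm$. These events depend only on the points in $[-\Lambda,2\Lambda]$. The likelihood ratios between the three intensities are bounded on configurations with at most $C\Lambda$ points there. Hence
$$\pi_\pm\le C\pi+n^{-3},\qquad\pi\le C\pi_\pm+n^{-3}.\tag{15}$$

*The lower tail of $V$.* Call a configuration on $[-\Lambda,2\Lambda]$ *regular* if it satisfies the analogue of $\mathcal R$. This fails with probability at most $n^{-4}$. For a regular configuration, the distances $r\in[\ell,\Lambda]$ contribute $z_0+O(1)$ to $V(s)$, uniformly in $s\in[0,\Lambda]$, where $z_0=\theta^2\log(\Lambda/\ell)$.

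With probability $n^{-\delta/4}$, the interval of length $\delta\ell/(4\theta)$ centred at zero is empty. If the configuration is also regular, the distances $r\le\ell$ contribute $O(1)$ to $V(0)$. So $\pi(z_0+C_2)\ge n^{-\delta/3}$ for some constant $C_2$.

We claim that, for $z\le z_0+C_2$ and integers $0\le q\le\sqrt\ell$,
$$\pi(z)\le C2^{-q}\,\pi(z+C_3q/\ell)+Cn^{-3}.\tag{16}$$

Partition the line into cells of length $\eta\ell$, each with mean count $\nu=\theta\eta\ell$. Suppose that the configuration is regular and $V(s)\le z$ for some $s\in[0,\Lambda]$. Then the distances $r\le\ell$ contribute at most a constant to $V(s)$.

If all cells at distance between $\eta\ell$ and $\ell$ from $s$ held more than $\nu/4$ points, the pair count in $V(s)$ would be at least $cr^2$ for $20\eta\ell\le r\le\ell$, with $c$ independent of $\eta$. The contribution would then be at least $c\log\{1/(20\eta)\}$. Fix $\eta$ so small that this is impossible. Some cell $I$ in that range of distances thus holds at most $\nu/4$ points. Let $A_I$ be the event that the configuration is regular and $I$ is such a cell for some such $s$.

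On $A_I$, add any $q$ points to $I$. They all lie on one side of $s$, at distance at least $\eta\ell$ from it. By regularity, $V(s)$ rises by at most $C_3q/\ell$. The new configuration therefore belongs to
$$A_I'=\Big\{\min_{[0,\Lambda]}V\le z+C_3q/\ell,\quad N(I)\le\nu/2\Big\},$$
where $N$ now counts Poisson points. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) is the equality in
$$\nu^qP(A_I)\le\theta^q\!\int_{I^q}\!P\big(\Pi\cup\{y_1,\dots,y_q\}\in A_I'\big)\,dy=\mathbb E\Big[\mathbf 1_{A_I'}\prod_{j=0}^{q-1}(N(I)-j)\Big]\le(\nu/2)^qP(A_I').$$

There are $O(\Lambda)$ relevant cells. The events $N(I)\le\nu/2$ are independent, and each has probability at most $e^{-\nu/8}\le n^{-c}$. So, except with probability $n^{-4}$, at most a constant number of them occur. Hence $\sum_IP(A_I')\le C\pi(z+C_3q/\ell)+n^{-3}$. Summing over $I$ proves (16).

*Conclusion.* Put $M=nh/\Lambda\in[n^{\delta/2},n]$ and $z_*=\inf\{z:\pi(z)\ge1/M\}$, so that $z_*\le z_0+C_2$. By (15) and (16),
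$$\pi_+(z_*+C_3q/\ell)\ge c2^q/M,\qquad\pi_-(z)\le C2^{-q}/M\quad\text{for }z<z_*-C_3q/\ell.$$
The window of radius $nh$ around $nt$ contains $cM$ intervals of length $\Lambda$ with disjoint $\Lambda$-neighbourhoods. The window of radius $Rnh$ is covered by $CRM$ intervals of length $\Lambda$.

Apply independence under $\Pi_+$ to the first window and a union bound under $\Pi_-$ to the second. Together with the bound on the far part, this gives
$$P\big(\mu(t,h)-\mu(t,Rh)>(2C_3q+C_4)/\ell\big)\le e^{-c2^q}+CR2^{-q}+C/n.$$
Take the largest integer $0\le q\le\sqrt\ell$ with $2C_3q+C_4<y$. If there is none, the assertion is trivial. $\square$

### 5.2. Proof of Theorem 3.2

Integrating the bounds of Lemma 5.1 along a segment gives, with $d=\|\gamma-\gamma_{0i}\|$,
$$c(d^2\wedge1)-C\omega^2\le L_i(\gamma)-L_i(\gamma_{0i})\le C(d^2+\omega^2).$$
Put $\overline{IC}=IC/(nT)-n^{-1}\sum_iL_i(\gamma_{0i})$. Refitting cannot increase the check loss. At the grid point specified in the theorem, Theorem 3.1 therefore gives
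$$\overline{IC}\le O_P(h_*^2)+\hat C\hat Kh_*^3=O_P(h_*^2).$$

The selected grid point does at least as well. Let $d_i$ be the distance from $(\hat\alpha_i^{IC},\hat\beta^{IC})$ to $\gamma_{0i}$. Since $\omega=o(h_*)$,
$$\frac cn\sum_i(d_i^2\wedge1)+\hat C\hat K^{IC}h_*^3=O_P(h_*^2).$$
This proves the error bound and $\hat K^{IC}=O_P(1/h_*)$. The matching lower bound on $\hat K^{IC}$ follows from (10). $\square$

### 5.3. Proof of Theorem 3.3

Now $w_{ij}=n^{-2}|x_i-x_j|^{-\zeta}$, so that $W(s)=\int_0^\infty\zeta r^{-\zeta-1}Q_r(s)\,dr$. Lemmas 5.1 and 5.2 still apply. We work on $\mathcal R$, which does not depend on $\lambda$. On this event, for all intervals $I$,
$$\big|N(I)/n-|I\cap[0,1]|\big|\le\epsilon_n:=C(n\wedge T)^{-1/3}.$$
Put $\eta_n=\epsilon_n^{1-\zeta/2}$, and let $\kappa_0$ be a small constant.

**Case 1: $\kappa\le\kappa_0$.** For $s\in[0,1]$ define
$$\bar W(s)=\int_0^s\!\int_s^1(y-x)^{-\zeta}\,dy\,dx.$$
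Since $\zeta<2$, this function is bounded on $[0,1]$, and it is smooth on $(0,1)$. For real $s$, write $s^*$ for the nearest point of $[0,1]$.

Splitting the integral over $r$ at $\sqrt{\epsilon_n}$ gives $W(s)\ge\bar W(s^*)-C\eta_n$ for all $s$. If $s$ is at distance at least $c/n$ from every $x_i$, the range $r\le\sqrt{\epsilon_n}$ contributes at most $C(\eta_n+\ell^2n^{\zeta-2})\le C\eta_n$. For such $s$ we therefore also have $W(s)\le\bar W(s^*)+C\eta_n$. Every interval of length $\ell/n$ contains such an $s$.

For $a\in[1/3,2/3]$ let
$$\Gamma_a(s)=\int_s^1\Phi(a-x)\,dx+2\kappa\bar W(s),\qquad s\in[0,1].$$
The first term is minimized at $a$. It is strongly convex on a fixed neighbourhood of $a$, and it exceeds its minimum by a constant outside that neighbourhood. So for small $\kappa_0$, the function $\Gamma_a$ has a unique minimizer $t(a)$. This minimizer is Lipschitz in $a$ and satisfies
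$$|t(a)-a|\le C\kappa_0,\qquad\Gamma_a(s)\ge\Gamma_a(t(a))+c(s-t(a))^2.$$

Let $\tilde{\mathcal E}_a$ be $\mathcal E_a$ with $\Phi(a-x_i)$ in place of $\xi_i$. The two differ by at most $C\omega\le C\eta_n$. Let $u$ be the nondecreasing fit to the indicator of $S_a$. Lemma 5.2 and the upper bound on $W$ near $t(a)$ give
$$\tilde{\mathcal E}_a(u)\le\tilde{\mathcal E}_a(S_a)\le\Gamma_a(t(a))+C\eta_n.$$
Write $\{i:u_i>y\}=H(s_y)$. By (12) and the lower bound on $W$,
$$\int_0^1(s_y^*-t(a))^2\,dy\le C\eta_n.$$
Since $|S_a|=\sum_iu_i$, it follows that $|S_a|/n=1-t(a)+O(\sqrt{\eta_n})$, uniformly in $a\in[1/3,2/3]$.

Hence at least a quarter of the fitted effects lie in $(1/3,2/3]$, and no value there is shared by more than $Cn\sqrt{\eta_n}$ individuals. So $\hat K\ge c\,\eta_n^{-1/2}\ge c(n\wedge T)^{(2-\zeta)/12}$.

**Case 2: $\kappa>\kappa_0$.** Multiply (11) by $\hat\alpha_i$ and sum over $i$ to obtain
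$$2\kappa\sum_{i<j}w_{ij}|\hat\alpha_i-\hat\alpha_j|=-\frac1n\sum_i\psi_i\hat\alpha_i.$$
Let $\sigma^2=\mathrm{MSE}(\hat\alpha)$, and suppose that $\sigma\le1$. By Lemma 5.1(a) and the Cauchy–Schwarz inequality, the right side is at most $C(\sigma+\omega)$. The left side is at least $c\kappa_0(1-C\sigma)$, because $w_{ij}\ge cn^{-2}$ and $n^{-2}\sum_{i<j}|\alpha_{0i}-\alpha_{0j}|\ge c$. Hence $\sigma\ge c$. $\square$
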